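# Optimal Size of Opacity-Preserving Abstractions for Positive Switched Networks with One Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate initial-state opacity of a network of switched systems can be verified on a finite abstraction assembled from local grids. We ask how many states can be saved by giving up this compositional structure. We consider contractive networks of scalar affine subsystems with nonnegative coefficients, two ordered modes, a box of secret states, and one sensor. This class contains the ring studied by Liu, Swikir and Zamani.

Take a ring of at least $\ln(1/\varepsilon)/\ln(1/g)$ identical subsystems with gain $g$, any fixed dwell time, and different poles in the two modes. We prove that its smallest opacity-preserving abstraction of precision $\varepsilon$ has
$$\exp\Big((1+o(1))\frac{\ln^2(1/\varepsilon)}{2\ln(1/g)}\Big)$$
states. The lower bound holds for every finite abstraction, and a compositional one attains it. For arbitrary switching and independently perturbed, mode-dependent poles, we prove a corresponding high-probability bound on every interconnection graph. Its exponent is tight on grids of every dimension. Two examples show that the hypotheses matter. On rings with equal poles, composition loses an arbitrarily large power. On a star with identical subsystems, it loses more than any power.

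## 1. Introduction

A system is initial-state opaque if an observer of its outputs can never be sure that it started in a secret state. For continuous dynamics, one verifies an approximate version of this property on a finite abstraction. The standard algorithm is exponential in the number of abstract states [2], so this number governs the cost of the method.

Liu, Swikir and Zamani [1] build such abstractions for networks of switched systems by gridding each subsystem and interconnecting the results. The construction is local, but the system that must be checked is the full product. Their example is a ring observed through a single sensor, for which the product grows exponentially with the length. One may expect far smaller abstractions to exist, for two reasons. The sensor sees only certain combinations of the local states. Moreover, the modes are hidden, so an abstraction may imitate one switching signal by another. In this paper we determine how much can be gained.

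### 1.1. Related Works

Approximate opacity and the relation that preserves it were introduced in [2]. Grid abstractions of incrementally stable switched systems go back to [4]. Compositional versions were developed for opacity in [1, 3], under dissipativity conditions in [5], and for infinite networks in [6]. These works give constructions, and hence upper bounds.

On the negative side, opacity of modular finite automata is EXPSPACE-complete [7]. This worst-case result does not determine the abstraction size of a given continuous network. The closest lower bounds that we know are those of Delimpaltadakis and Gleizer [8], who apply rate-distortion theory to autonomous deterministic systems. Their setting has no switching, so the question of matching one mode sequence by another does not arise. We know of no published matching bounds for opacity-preserving abstractions of switched networks.

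Several of our tools are classical. Entropies of order $\ln^2(1/\varepsilon)$ are familiar for analytic functions [9] and stable linear systems [10]. Lemma 8 uses Prony's annihilating polynomial. Theorem 12 quantifies the fact that a zonotope's support function determines its non-parallel generators [11], in a perturbation model borrowed from smoothed analysis [12]. Lemma 15 is a weighted form of a computation in [13, §3.1], and Proposition 17 uses Kakeya's criterion for subset sums to fill an interval.

### 1.2. Contributions

Let $L=\ln(1/\varepsilon)$. To each network of Definition 1 we attach an explicit number $\Lambda$, computed from the static gains from the subsystems to the sensor. A compositional abstraction whose grids become coarser away from the sensor has about $e^\Lambda$ states (Proposition 5). Our main results give conditions under which no finite abstraction has a smaller exponent.

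- **Rings.** For identical subsystems with mode-dependent poles and any fixed dwell time, the logarithm of the minimum size is $\Lambda+O(L^{3/2}\ln L)$, uniformly in the length (Theorem 9). This holds for every such ring, including the one in [1].
- **Arbitrary graphs.** Assume arbitrary switching and independently perturbed poles with a fixed gap between the modes. With probability at least $1-1/L$, the logarithm of the minimum size is $\Lambda+O(B\ln(BL))$, where $B$ counts the subsystems within distance $O(L)$ of the sensor (Theorem 12). On large $D$-dimensional grids, this is $(1+o(1))\Lambda=\Theta(L^{D+1})$.
- **Sharpness.** On long rings with equal poles, the optimal exponent drops to a smaller value, which we compute and which composition cannot reach (Theorem 16). On a star with identical mode-dependent poles, $O(\varepsilon^{-3})$ states suffice although $\Lambda=\Theta(L^2)$ (Proposition 17).

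### 1.3. Organization

Section 2 fixes the model. Section 3 gives the compositional construction, and Section 4 proves the lower bounds. Section 5 presents the two families on which composition is not optimal. Section 6 returns to the example of [1], and Section 7 concludes.

## 2. Notation and Preliminaries

### 2.1. Notation

We write $[i;j]$ for an interval of integers and $e_j$ for the standard basis vectors. The supremum norm of a vector or sequence is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_2$ have their usual meanings. Inequalities between vectors are entrywise. We use $\operatorname{vol}$ for Lebesgue outer measure, $\ln^+r=\ln\max\{1,r\}$, and $\operatorname{osc}_Zf=\max_Zf-\min_Zf$.

Throughout, $L=\ln(1/\varepsilon)$ and $\varepsilon$ is sufficiently small. The threshold for $\varepsilon$ and the constants in $C$ and $O(\cdot)$ depend only on the parameters $\lambda,k_d,s,\nu$ below and on parameters declared fixed. They do not depend on the number of subsystems. The value of $C$ may change between occurrences.

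### 2.2. Networks of Switched Systems

**Definition 1.** A *network* consists of $n\ge2$ subsystems with states in $I$, where $I$ is $[0,1]$ or $(0,1)$, and modes $p_i\in\{1,2\}$:
$$x_i^+=F_p(x)_i:=a_{i,p_i}x_i+\sum_{j\ne i}d_{ij}x_j+b_{i,p_i},\qquad i\in[0;n-1].$$
The output is $y=x_0$, and subsystem $0$ is called the *sensor*. We assume that each $F_p$ maps $\mathbb X=I^n$ into itself and that
$$d_{ij}\ge0,\qquad 0\le a_{i,1}\le a_{i,2},\qquad b_{i,1}\le b_{i,2},\qquad a_{i,2}+\sum_{j\neq i}d_{ij}\le\lambda,$$
where $0<\lambda<1$. The numbers $a_{i,p}$ are the *poles*. Every point of $\mathbb X$ is initial. The secret set is a product of intervals $\mathbb X_s=\prod_iI_i$ of volume at least $\nu>0$, with $I_i\ne I$ for at most $s$ indices.

These networks satisfy the stability and small-gain hypotheses of [1], with common Lyapunov functions $|x_i-\hat x_i|$.

**Definition 2.** A *ring* is a network of the form
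$$x_i^+=a_{p_i}x_i+d\,x_{i+1}+b_{p_i},$$
with indices modulo $n$ and fixed $a_1$, $a_2>0$ and $d>0$. We put $a=a_2$ and call $g=d/(1-a)<1$ its *gain*.

### 2.3. Transition Systems

Fix a dwell time $k_d\ge1$. We use the transition system of [1, Def. 2]. Its states are $z=(x,q)$, where $q_i=(p_i,l_i)$ consists of a mode and a counter $l_i\in[0;k_d-1]$. We write $z_i=(x_i,q_i)$.

In a transition, $x$ becomes $F_p(x)$. Independently for each $i$, the pair $q_i$ becomes $(p_i,\min\{l_i+1,k_d-1\})$. If $l_i=k_d-1$, it may instead become $(3-p_i,0)$. Thus $k_d=1$ means arbitrary switching. A state is initial if all its counters are zero, and secret if $x\in\mathbb X_s$.

### 2.4. Opacity-Preserving Abstractions

A transition system with real outputs is *$\delta$-opaque* if every finite run from a secret initial state has a companion run from a non-secret initial state whose outputs differ from it by at most $\delta$ at each step.

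**Definition 3** ([2]; [1, Def. 9]). A finite transition system with state set $\hat X$ is an *$\varepsilon$-abstraction* of a network if there is a relation $R$ between their states with the following properties.

1. Each secret initial state of the network is related to a secret initial abstract state. Each non-secret initial abstract state is related to a non-secret initial state of the network.
2. The outputs of related states differ by at most $\varepsilon$.
3. If two states are related, each successor of either one is related to some successor of the other.

If $\varepsilon\le\delta/2$ and an $\varepsilon$-abstraction is $(\delta-2\varepsilon)$-opaque, then the network is $\delta$-opaque [1, Cor. 10]. Note that condition 3 does not require matching transitions to use the same modes.

**Definition 4.** The relation $R$ is *separable* if
$$R=\{(z,\hat z):\Psi(\mathcal S_0(z_0,\hat z),\dots,\mathcal S_{n-1}(z_{n-1},\hat z))\le1\}$$
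for real functions $\mathcal S_i$ and a function $\Psi$ that is nondecreasing in each argument. Let $M$ be the minimum of $|\hat X|$ over all $\varepsilon$-abstractions, and let $M_c$ be the minimum over those with a separable relation.

Separable relations include the sublevel sets of maxima of local functions, as in [1, 3], and of weighted sums, as in [5]. Clearly $M\le M_c$.

## 3. Compositional Construction of Graded Abstractions

Let $F=F_{(2,\dots,2)}$ and let $A$ be its linear part. Define
$$(\mathcal Ou)(t)=(A^tu)_0,\qquad v_j=\mathcal Oe_j,\qquad V_j(w)=\sum_{t\ge0}v_j(t)w^t,\qquad\Gamma_j=V_j(1).$$
Thus $v_j$ is the impulse response from subsystem $j$ to the sensor, and $\Gamma_j$ is its static gain. We have $v_j(t)\ge0$ and $\sum_jv_j(t)\le\lambda^t$. Put
$$\Lambda=\sum_j\ln^+(\Gamma_j/\varepsilon).$$

Draw an edge $j\to i$ when $d_{ij}>0$. Let $t_0=O(L)$ be the least integer with $\lambda^{t_0}\le(1-\lambda)\varepsilon$. Let $\mathcal B$ be the set of subsystems with a path of length less than $t_0$ to the sensor, and let $B=|\mathcal B|$. For $j\notin\mathcal B$, the response $v_j$ vanishes before time $t_0$. Hence
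$$\sum_{j\notin\mathcal B}\Gamma_j\le\varepsilon.\tag{1}$$

**Proposition 5.** Every network satisfies
$$\ln M_c\le\Lambda+B\ln(4k_dB)+s\ln2.$$
The bound is achieved by an interconnection of local abstractions, which is $(\delta+2\varepsilon)$-opaque whenever the network is $\delta$-opaque.

*Proof.* Let $m_j=\lceil B\Gamma_j/\varepsilon\rceil$ for $j\in\mathcal B$, and $m_j=1$ otherwise. Divide $I$ into $m_j$ equal intervals, and let $Q_j$ round to their midpoints. Its error is at most $\eta_j=1/(2m_j)$.

The $j$th local abstraction stores a midpoint $\hat x_j$, updated by $\hat x_j^+=Q_j(F_p(\hat x)_j)$. For $j\in\mathcal B$ it also stores $q_j$, updated as in the network. For $j\notin\mathcal B$ the map $Q_j$ is constant, so no mode is needed. If $I_j\ne I$, it stores one more bit, which never changes and records whether the initial value lay in $I_j$. The initial abstract states are the images of the initial states, and they are secret when all these bits are set. The output is $\hat x_0$.

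Let $\rho=\sum_{t\ge0}A^t\eta$. Relate $z$ and $\hat z$ when $|x_j-\hat x_j|\le\rho_j$ for all $j$ and the stored $q_j$ agree. This relation is separable. Condition 1 holds because $\rho\ge\eta$. Condition 3 holds because matching the stored modes gives
$$|x^+-\hat x^+|\le A\rho+\eta=\rho.$$
Condition 2 holds because, by (1),
$$\rho_0=\sum_j\Gamma_j\eta_j\le\varepsilon/2+\varepsilon/2.$$

There are at most $2^s\prod_{j\in\mathcal B}2k_dm_j$ states, and $m_j\le2B\max\{1,\Gamma_j/\varepsilon\}$. This gives the bound. Finally, condition 1 also holds with the two systems exchanged. We can therefore transfer a secret abstract run to the network, choose its companion, and transfer that run back, at a cost of $2\varepsilon$. ∎

## 4. Lower Bounds for Arbitrary Abstractions

### 4.1. Envelopes and Cells

Fix any $\varepsilon$-abstraction. Write $z\sim z'$ if both states are related to one abstract state. The *envelope* $E(z)$ is the sequence whose $t$th term is the largest output reachable from $z$ in exactly $t$ steps. The *greedy run* from $z$ is the run in which each subsystem enters mode 2 as early as it may and then stays there.

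**Lemma 6.** The envelope $E(z)$ is the output of the greedy run. If $z\sim z'$, then each successor of $z$ is in relation $\sim$ with a successor of $z'$, and $\|E(z)-E(z')\|\le2\varepsilon$.

*Proof.* At every time, the greedy modes dominate all other admissible modes. Since $F_p(x)$ is nondecreasing in $p$ and in $x\ge0$, the first claim follows. The second follows by using condition 3 once in each direction. By induction, each run from either state is matched by a run from the other with outputs within $2\varepsilon$. This gives the third claim. ∎

Let $q^0$ have all modes equal to 2 and all counters zero. The *cell* of an abstract state $\hat z$ is the set of $x\in\mathbb X_s$ such that $(x,q^0)$ is related to $\hat z$. By condition 1 the cells cover $\mathbb X_s$, so
$$|\hat X|\cdot\max_{\text{cells }\mathcal C}\operatorname{vol}\mathcal C\ge\nu.\tag{2}$$
By Lemma 6, points $x,x'$ of one cell satisfy
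$$\|\mathcal O(x-x')\|\le2\varepsilon.\tag{3}$$

Starting from $(x,q^0)$, the first switches can occur in transition number $k_d$. The states reachable in exactly $k_d$ steps are therefore indexed by the set $S$ of subsystems that switch. We denote them by $z_S(x)$. They all have continuous part $F^{k_d}(x)$.

**Remark 7.** Inequality (3) alone cannot give the exponent $\Lambda$, as Theorem 16 will show. If $z_S(x)$ always had to be matched by $z_S(x')$, then comparing $S=\{j\}$ with $S=\emptyset$ would isolate subsystem $j$. Definition 3 allows any $z_{S'}(x')$ as the match, and Proposition 17 shows that this freedom can save more than any power. The proofs below must control it.

### 4.2. Rings

For a ring, $Ae_j=ae_j+de_{j-1}$. Hence $(1-aw)V_j=dwV_{j-1}$ for $j\ge1$, and $(1-aw)V_0=1+dwV_{n-1}$. Solving gives
$$V_j(w)=\frac{\varphi(w)^j}{(1-aw)(1-\varphi(w)^n)},\qquad\varphi(w)=\frac{dw}{1-aw}.\tag{4}$$
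Since $\varphi(1)=g$, we have $g^j\le\Gamma_j\le Cg^j$. With $J=\min\{n,\lceil L/\ln(1/g)\rceil\}$, it follows that
$$B=O(L),\qquad\Lambda=\sum_{j<J}\ln(g^j/\varepsilon)+O(L).\tag{5}$$

We also need a locality estimate. Suppose that two runs have the same initial values and use the same modes in subsystems $0,\dots,m-1$, where $m<n$. Put $\rho_j=\sup_t|x_j(t)-x'_j(t)|$. Then $\rho_j\le a\rho_j+d\rho_{j+1}$ for $j<m$, and so
$$\rho_0\le g^m\rho_m\le g^m.\tag{6}$$

The next lemma limits the cancellation among a small number of impulse responses.

**Lemma 8.** In a ring, if $u$ has at most $r$ nonzero entries, then $g^j|u_j|\le(8j+8)^r\|\mathcal Ou\|$ for every $j$.

*Proof.* Let $U(X)=\sum_mu_mX^m$. For $0<w<1$, formula (4) gives $|U(\varphi(w))|\le\frac{1-aw}{1-w}\|\mathcal Ou\|$. Since $1-\varphi(w)/g=\frac{1-w}{1-aw}$, this says that
$$|U(g\tau)|\le\frac{\|\mathcal Ou\|}{1-\tau}\qquad(0<\tau<1).$$
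Assume $u_j\ne0$ and take $\tau=1-1/(2j+2)$. Then $\tau^j\ge1/2$, and $|\tau^j-\tau^m|\ge1/(4j+4)$ for $m\ne j$. Write
$$\Pi(X)=X\prod_{m\ne j,\ u_m\ne0}(X-\tau^m)=\sum_{i=1}^r\pi_iX^i.$$
We have $\sum_i|\pi_i|\le2^{r-1}$ and $\sum_i\pi_iU(g\tau^i)=u_jg^j\Pi(\tau^j)$. Therefore
$$g^j|u_j|\cdot\tfrac12(4j+4)^{1-r}\le2^{r-1}(2j+2)\|\mathcal Ou\|,$$
which implies the claim. ∎

We can now prove the first main result.

**Theorem 9.** For every ring with $a_1<a_2$ and every fixed dwell time,
$$\Lambda-O(L^{3/2}\ln L)\le\ln M\le\ln M_c\le\Lambda+O(L\ln L).$$
In particular, if $n\ge L/\ln(1/g)$, then $\ln M$ and $\ln M_c$ both equal $(1+o(1))L^2/(2\ln(1/g))$.

*Proof.* The upper bound follows from Proposition 5 and (5). For the lower bound we test the abstraction with about $\sqrt L$ switching patterns. They are few enough that we can enumerate the possible replies, and sparse enough for Lemma 8.

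Put $k=k_d$, $\alpha=a_2-a_1$ and $K=\lceil\sqrt L\rceil\ge k$. Let $W=[k-1;J-k-1]$, which may be empty. Let $S_1,\dots,S_K$ be its intersections with the residue classes modulo $K$.

*Step 1: fixing the replies.* Take a nonempty cell $\mathcal C$ and a point $x^*\in\mathcal C$. By Lemma 6, for each $x\in\mathcal C$ and $c\in[1;K]$ we can choose a set $S'(x,c)$ with
$$z_{S_c}(x)\sim z_{S'(x,c)}(x^*).$$
Split $\mathcal C$ into at most $2^{JK}$ pieces according to the $K$ sets $S'(x,c)\cap[0;J-1]$.

If two sets $S',S''$ agree on $[0;J-1]$, then $\|E(z_{S'}(x^*))-E(z_{S''}(x^*))\|\le\varepsilon$. This is trivial when $J=n$. Otherwise it follows from (6), applied to the greedy runs, because $g^J\le\varepsilon$. Thus any $x,x'$ in one piece satisfy
$$\|E(z_{S_c}(x))-E(z_{S_c}(x'))\|\le5\varepsilon\qquad\text{for all }c.\tag{7}$$

*Step 2: isolating coordinates.* Let $\Delta=x-x'$, let $P_c$ be the coordinate projection onto $S_c$, and let $A_c=A-\alpha P_c$. The greedy run from $z_{S_c}(x)$ has linear part $A_c$ for $k$ steps and $A$ afterwards. Hence (7) gives $\|\mathcal OA_c^kA^k\Delta\|\le5\varepsilon$, while (3) gives $\|\mathcal OA^{2k}\Delta\|\le2\varepsilon$. Consequently the vector
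$$u=(A^k-A_c^k)A^k\Delta=\alpha\sum_{i=0}^{k-1}A^{k-1-i}P_cA_c^iA^k\Delta$$
satisfies $\|\mathcal Ou\|\le7\varepsilon$.

For $j\in W$ and $m<k$, the vector $A^me_j$ is supported on $[j-m;j]$, and its entry at $j-m$ is $d^m$. So $u$ is supported on the disjoint intervals $[j-k+1;j]$, $j\in S_c$. It has at most $r=k\lceil J/K\rceil=O(\sqrt L)$ nonzero entries. Only the term $i=0$ reaches the left end of such an interval, so
$$u_{j-k+1}=\alpha d^{k-1}(A^k\Delta)_j\qquad(j\in S_c).$$
Applying Lemma 8 for each $c$, we obtain
$$|(A^k\Delta)_j|\le C(8J)^r\varepsilon g^{-j}\qquad(j\in W).\tag{8}$$

*Step 3: volume.* Consider the linear map that replaces $x_j$ by $(A^kx)_j$ for $j\in W$ and keeps the other coordinates. Since $j+k<n$ on $W$, it is triangular, with determinant $a^{k|W|}$. It sends each piece into a box whose sides are given by (8) on $W$ and equal 1 elsewhere. Hence
$$\operatorname{vol}\mathcal C\le2^{JK}\prod_{j\in W}C(8J)^r\varepsilon g^{-j}.$$
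The set $W$ omits fewer than $2k$ terms of the sum in (5), and each term is at most $L$. By (2),
$$\ln|\hat X|\ge\Lambda-O\big(L+JK+Jr\ln(8J)\big)=\Lambda-O(L^{3/2}\ln L).$$
The last assertion follows by summing (5). ∎

### 4.3. Arbitrary Interconnection Graphs

Lemma 8 is specific to the ring, and on larger neighborhoods there are too many replies to enumerate. We instead compare the convex hulls of all successor envelopes. This needs the impulse responses to point in different directions, which a small perturbation of the poles ensures.

**Assumption 10.** The dwell time is $k_d=1$ and the couplings $d_{ij}$ are deterministic. The poles $a_{i,2}$ are independent random variables with values in $[\alpha,\lambda-\sum_jd_{ij}]$ and densities at most $\beta$. Moreover, $a_{i,2}-a_{i,1}\ge\alpha$. Here $\alpha,\beta>0$ are fixed. The other parameters may depend arbitrarily on these poles, subject to Definition 1.

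**Lemma 11.** Under Assumption 10, let $i,j\in\mathcal B$ be distinct, $0<h\le1/4$, $Z=[1-2h,1-h]$ and $0<\tau\le1$. Then
$$\Pr\big[\operatorname{osc}_Z\ln(V_j/V_i)<\tau\big]\le C\tau h^{-C}.$$

*Proof.* Both functions are positive on $Z$. Put $\varrho=V_j/V_i$. By symmetry, it suffices to bound the probability that $\operatorname{osc}_Z\ln\varrho<\tau$ and $\varrho(1-h)\ge1$. Condition on all poles except $a_{i,2}$. Suppose that this event occurs at two values of $a_{i,2}$ that differ by $\sigma$, and mark the quantities at the second value with a prime. It is enough to show that $|\sigma|\le C\tau h^{-C}$.

Let $G(w)=\sum_tw^tA^t$. The resolvent identity gives $V_m'=V_m+\sigma wV_i'G_{im}$ for every $m$. Taking $m=i$ and $m=j$, we get
$$\varrho-\varrho'=\sigma w(\varrho G_{ii}-G_{ij}).\tag{9}$$
Let $c=\varrho(1-h)\ge1$. On $Z$ we have $|\varrho-c|\le2\tau c$. By (9), $\varrho'\le Cc$ there, and hence $\operatorname{osc}_Z\varrho'\le C\tau c$. Dividing (9) by $c$ yields
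$$|\sigma|\operatorname{osc}_Zf\le C\tau,\qquad f(w)=w\big(G_{ii}(w)-G_{ij}(w)/c\big).$$

It remains to bound $\operatorname{osc}_Zf$ from below. Write $\dot f$ for the derivative. The coefficient of $w^{t+1}$ in $f$ has modulus at most $\lambda^t$, and $\dot f(0)=1$. So $|\dot f|\le C$ on the disc of radius $\lambda^{-1/2}$. By Jensen's formula, $\dot f$ has $m=O(1)$ zeros $w_1,\dots,w_m$ in the open disc of radius $\lambda^{-1/4}$.

Divide $\dot f$ by the Blaschke product of these zeros for that disc. The quotient has no zeros, is bounded by $C$, and has modulus at least 1 at the origin. Harnack's inequality, applied to $\ln C$ minus the logarithm of its modulus, gives
$$|\dot f(w)|\ge C^{-1}\prod_l|w-w_l|\qquad(|w|\le1).$$
The real parts of the zeros cut $Z$ into at most $m+1$ intervals. On the middle third of the longest one, $\dot f$ is real, has constant sign, and has modulus at least $h^m/C$. Thus $\operatorname{osc}_Zf\ge h^{m+1}/C$. ∎

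**Theorem 12.** Under Assumption 10, for every interconnection graph and every sufficiently small $\varepsilon$, with probability at least $1-1/L$,
$$\Lambda-CB\ln(BL)\le\ln M\le\ln M_c\le\Lambda+CB\ln(BL).$$

*Proof.* The upper bound is Proposition 5. Let $\mathcal R=\{j\in\mathcal B:\Gamma_j\ge\varepsilon/B\}$. By (1), $\sum_{j\notin\mathcal R}\Gamma_j\le2\varepsilon$, and $\mathcal R$ contains every $j$ with $\Gamma_j>\varepsilon$.

Let $t_1=O(L+\ln B)$ be the least integer with $\lambda^{t_1}\le(1-\lambda)\varepsilon/(2B)$. Put $h=1/(4t_1)$ and $Z=[1-2h,1-h]$. For $j\in\mathcal R$, at least half of the sum $\Gamma_j$ comes from times $t<t_1$, and at those times $w^t\ge1/2$ on $Z$. Hence
$$\Gamma_j/4\le V_j(w)\le\Gamma_j\qquad(j\in\mathcal R,\ w\in Z).\tag{10}$$

*Step 1: the good event.* Take $\tau=h^C/(CB^2L)$ with $C$ large. By Lemma 11, with probability at least $1-1/(2L)$,
$$\operatorname{osc}_Z\ln(V_j/V_i)\ge\tau\qquad\text{for all distinct }i,j\in\mathcal B.\tag{11}$$

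Let $A_{\mathcal B}$ be the principal submatrix of $A$ on $\mathcal B$. Almost surely, each of its leading principal minors is the previous one times a factor $a_{i,2}-c$, where $c$ depends only on earlier poles. For every $c$ we have $\mathbb E|a_{i,2}-c|^{-1/2}\le3\beta$. Therefore $\mathbb E|\det A_{\mathcal B}|^{-1/2}\le(3\beta)^B$. By Markov's inequality, with probability at least $1-1/(2L)$,
$$|\det A_{\mathcal B}|^{-1}\le4L^2(3\beta)^{2B}.\tag{12}$$
From now on assume (11) and (12).

*Step 2: widths.* Let $x,x'$ lie in one cell of an arbitrary $\varepsilon$-abstraction. By Lemma 6, for $t\ge0$,
$$E(z_S(x))(t+1)=E(z_\emptyset(x))(t+1)-\sum_{j\in S}c_j(x)v_j(t),$$
where
$$c_j(x)=(a_{j,2}-a_{j,1})F(x)_j+b_{j,2}-b_{j,1}\ge0.$$
Pair these sequences with $\xi\in\ell^1$. The maximum over $S$ minus the minimum over $S$ is then $\sum_jc_j(x)|\langle\xi,v_j\rangle|$.

By Lemma 6, the families of sequences for $x$ and $x'$ are within Hausdorff distance $2\varepsilon$. So these two widths differ by at most $4\varepsilon\|\xi\|_1$, however the modes are matched. Put
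$$\gamma_j=c_j(x)-c_j(x')=(a_{j,2}-a_{j,1})(A(x-x'))_j.$$
Since $|\gamma_j|\le1$ and $|\langle\xi,v_j\rangle|\le\Gamma_j\|\xi\|_1$, we may discard the indices outside $\mathcal R$ and obtain
$$\Big|\sum_{j\in\mathcal R}\gamma_j\,|\langle\xi,v_j\rangle|\Big|\le6\varepsilon\|\xi\|_1\qquad(\xi\in\ell^1).\tag{13}$$

*Step 3: isolating one term.* Fix $i\in\mathcal R$. For each other $j\in\mathcal R$, let $w,w'\in Z$ maximize and minimize $V_j/V_i$, and set
$$\xi_j(t)=\Gamma_i\Big(\frac{w^t}{V_i(w)}-\frac{w'^{\,t}}{V_i(w')}\Big).$$
By (10) and (11), $\|\xi_j\|_1\le8/h$, $\langle\xi_j,v_i\rangle=0$ and $\langle\xi_j,v_j\rangle\ge\tau\Gamma_j/4$.

Form $\xi=\sum_j\omega_j\xi_j$ with independent $\omega_j$ uniform on $[-1,1]$. For each $j$, conditioning on the other coefficients shows that $|\langle\xi,v_j\rangle|<\tau\Gamma_j/(4B)$ has probability at most $1/B$. There are fewer than $B$ such events. Hence some $\xi$ satisfies
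$$\|\xi\|_1\le\frac{8B}h,\qquad\langle\xi,v_i\rangle=0,\qquad|\langle\xi,v_j\rangle|\ge\frac{\tau\Gamma_j}{4B}\quad(j\in\mathcal R\setminus\{i\}).$$

Let $\zeta(t)=\frac\tau{4B}(1-h)^t$, so that $\|\zeta\|_1\le1/h$. By (10), $|\langle\zeta,v_j\rangle|\le|\langle\xi,v_j\rangle|$ for $j\in\mathcal R\setminus\{i\}$. The second difference
$$|\langle\xi+\zeta,v_j\rangle|+|\langle\xi-\zeta,v_j\rangle|-2|\langle\xi,v_j\rangle|$$
therefore vanishes for these $j$. For $j=i$ it is at least $\tau\Gamma_i/(8B)$. Applying (13) to $\xi+\zeta$, $\xi-\zeta$ and $\xi$ gives
$$|(A(x-x'))_i|\le\frac{CB^2}{h\tau}\cdot\frac\varepsilon{\Gamma_i}\qquad(i\in\mathcal R).$$

*Step 4: volume.* The map that replaces $x_i$ by $(Ax)_i$ for $i\in\mathcal B$ has determinant $\det A_{\mathcal B}$ and sends $\mathbb X$ into $[0,1]^n$. So every cell has volume at most
$$|\det A_{\mathcal B}|^{-1}\prod_{i:\,\Gamma_i>\varepsilon}\frac{CB^2}{h\tau}\cdot\frac\varepsilon{\Gamma_i}.$$
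Since $\ln(B^2/(h\tau))=O(\ln(BL))$, the claim follows from (2) and (12). ∎

The theorem determines the exponent whenever $B\ln(BL)=o(\Lambda)$. The following is a typical case.

**Corollary 13.** Fix $D\ge1$ and $d_{\min}>0$. Let the graph be a $D$-dimensional nearest-neighbor grid of side at least $L$, with couplings at least $d_{\min}$ in both directions. Under Assumption 10, $\Lambda=\Theta(L^{D+1})$. With probability at least $1-1/L$, both $\ln M$ and $\ln M_c$ equal $(1+O(\ln L/L))\Lambda$.

*Proof.* We have $B=O(L^D)$ and $\Lambda=O(BL)$. A subsystem at distance $m$ from the sensor has $\Gamma_j\ge d_{\min}^m$. Hence $\Omega(L^D)$ subsystems each contribute at least $L/2$ to $\Lambda$. Now apply Theorem 12. ∎

## 5. Networks on Which Composition Is Not Optimal

We show that Theorem 9 fails without $a_1<a_2$, and that Theorem 12 fails without the perturbation. In both cases, separable relations remain large for the following reason.

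**Lemma 14.** Every network satisfies $\ln M_c\ge\ln\nu+\sum_j\ln^+\big(\|v_j\|/(2\varepsilon)\big)$.

*Proof.* Let $x,x'$ lie in one cell of a separable relation, and fix $j$. For every $i\ne j$, replace both $x_i$ and $x_i'$ by whichever of them gives the smaller value of $\mathcal S_i$. Both new points remain in the cell, and they differ only at $j$. By (3), $|x_j-x_j'|\,\|v_j\|\le2\varepsilon$. Now use (2). ∎

### 5.1. Rings with Equal Poles

For a ring, define $\theta\in(0,1)$ by
$$\theta+\frac1\theta=\frac{1-a^2+d^2}d=g+\frac1g+a\Big(\frac1g-g\Big).\tag{14}$$
Since $a>0$, we have $\theta<g$. Let $H^2$ be the Hardy space of the unit disc, restricted to real Taylor coefficients, and put $(\mathcal WU)(w)=U(\varphi(w))/(1-aw)$. Since $|\varphi|\le g$ on the disc, (4) gives
$$\tfrac12\|\mathcal WU\|_2\le\|\mathcal Ou\|_2\le\frac{\|\mathcal WU\|_2}{1-g}\qquad\text{for }U=\sum_{j<n}u_jw^j.\tag{15}$$

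**Lemma 15.** There is an orthonormal basis $(\mathcal L_i)_{i\ge0}$ of $H^2$ such that
$$\|\mathcal WU\|_2^2=\frac\theta d\sum_i\theta^{2i}\langle U,\mathcal L_i\rangle^2.$$

*Proof.* For $-1<c<1$, let $\psi_c(w)=(w-c)/(1-cw)$. The discrete Laguerre functions $\sqrt{\psi_c'}\,\psi_c^i$ form an orthonormal basis of $H^2$.

The map $\varphi$ sends the unit disc onto the disc with diameter $(-d/(1+a),g)$. Choose $c$ so that $\psi_c$ sends these endpoints to opposite points $\mp r$. Invariance of the pseudo-hyperbolic distance gives
$$\frac{2r}{1+r^2}=\frac{2d}{1-a^2+d^2},$$
so $r=\theta$. Hence $\psi_c\circ\varphi=\theta\psi_{\tilde c}$ for some $\tilde c\in(-1,1)$.

Put $\mathcal L_i=\sqrt{\psi_c'}\,\psi_c^i$. Since $1/(1-aw)=\sqrt{\varphi'(w)/d}$, the chain rule gives
$$\mathcal W\mathcal L_i=d^{-1/2}\theta^{i+1/2}\sqrt{\psi_{\tilde c}'}\,\psi_{\tilde c}^i.$$
These functions are orthogonal and have the required norms. ∎

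**Theorem 16.** For a ring with $a_1=a_2>0$, any fixed dwell time, and $n\ge L/\ln(1/g)$,
$$\ln M_c=\frac{L^2}{2\ln(1/g)}+O(L\ln L),\qquad\ln M=\frac{L^2}{2\ln(1/\theta)}+O(L\ln L).$$

*Proof.* Lemma 8 with $r=1$ gives $\|v_j\|\ge g^j/(8j+8)$. The first formula now follows from Lemma 14 and Proposition 5.

*Upper bound on $M$.* Let $\eta=\varepsilon/L^2$. Choose $m\le n$ with $m=O(L)$ and $\sum_{j\ge m}\Gamma_j\le\eta/4$. For $x\in\mathbb X$, put
$$\kappa_i(x)=\theta^i\Big\langle\sum_{j<m}x_jw^j,\mathcal L_i\Big\rangle,$$
so that $|\kappa_i(x)|\le\sqrt m\,\theta^i$. Classify the points of $\mathbb X$ by rounding every $\kappa_i$ to the nearest multiple of $\eta/L$. The logarithm of the number of classes is at most
$$\sum_i\ln^+\big(6\sqrt m\,L\theta^i/\eta\big)=\frac{L^2}{2\ln(1/\theta)}+O(L\ln L).$$
Let $Q$ send each point to a fixed representative of its class. Within a class, $\kappa_i$ varies by at most $\min\{\eta/L,2\sqrt m\,\theta^i\}$. By (15) and Lemma 15,
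$$\|\mathcal O(x-Qx)\|\le\eta/4+O(\eta/\sqrt L)\le\eta/2.$$

An abstract state stores a representative $\hat x$, the pairs $q_j$ for $j<m$, and one constant bit recording whether the initial state was secret. The initial abstract states are the images of the initial states, and the output is $\hat x_0$. The update is $\hat x^+=Q(F_{\hat p}(\hat x))$, where $\hat p$ completes the stored modes by mode 2. Relate $z$ and $\hat z$ when the stored $q_j$ agree and
$$|\mathcal O(x-\hat x)(t)|\le\omega(t):=\sum_{i\ge t}\min\{\eta,\lambda^i\}\qquad\text{for all }t.$$
Condition 1 holds since $|\mathcal O(x-Qx)(t)|\le\min\{\eta,\lambda^t\}$. Condition 2 holds since $\omega(0)=O(\eta L)\le\varepsilon$.

For condition 3, match the stored modes. Because the poles are equal,
$$x^+-\hat x^+=A(x-\hat x)+u,\qquad u=F_p(\hat x)-\hat x^+.$$
Here $\|u\|\le1$ and $\|\mathcal Ou\|\le\eta/4+\eta/2$. Therefore
$$|\mathcal O(x^+-\hat x^+)(t)|\le\omega(t+1)+\min\{\eta,\lambda^t\}=\omega(t).$$

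*Lower bound on $M$.* Let $N=\lceil L/\ln(1/\theta)\rceil$. For $c$ in the cube $\|c\|\le\nu/(3\sqrt N)$ of $\mathbb R^N$, add the first $n$ Taylor coefficients of $\sum_{i<N}c_i\mathcal L_i$ to the center of $\mathbb X_s$. Every side of $\mathbb X_s$ has length at least $\nu$, so the resulting point is secret.

Suppose that $c,c'$ give points of one cell, with difference $u$. By (3), $|\mathcal Ou(t)|\le\min\{2\varepsilon,\lambda^t\}$, so $\|\mathcal Ou\|_2\le C\varepsilon\sqrt L$. The discarded tail of $\sum_i(c_i-c_i')\mathcal L_i$ has the form $w^nU$ with $\|U\|_2\le1$. Its image under $\mathcal W$ is $\varphi^n\mathcal WU$, which has norm at most $Cg^n\le C\varepsilon$. By (15) and Lemma 15,
$$\theta^i|c_i-c_i'|\le C\varepsilon\sqrt L\qquad(i<N).$$
Comparing volumes in the cube gives $M\ge\prod_{i<N}\theta^i/(C\varepsilon L)$, as required. ∎

Thus $M_c=M^{\ln\theta/\ln g+o(1)}$ on these rings. For fixed $a$ and $g\to1$, equation (14) gives $\ln\theta/\ln g\sim\sqrt{2a/(1-g)}$, so the power can be arbitrarily large. By Theorem 9, lowering $a_1$ by any fixed positive amount returns the power to $1+o(1)$.

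### 5.2. A Star with Identical Subsystems

**Proposition 17.** Let $I=[0,1]$, $k_d=1$ and $N=\lceil L/\ln(4/3)\rceil$. Consider $N+1$ subsystems, all with poles $(0.1,0.2)$ and offsets $(0,0.2)$. Let the only couplings be $d_{0j}=d_j:=\frac16(3/4)^j$ for $j\in[1;N]$. Then $\Lambda$ and $\ln M_c$ both equal $L^2/(2\ln(4/3))+O(L\ln L)$, whereas
$$M\le4\lceil10/\varepsilon\rceil^3.$$

*Proof.* For $j\ge1$ we have $d_j\le\|v_j\|\le\Gamma_j=d_j/0.64$. The first claim follows from Lemma 14 and Proposition 5.

Summarize a state $z$ by its sensor mode $p_0$ and the triple
$$\pi(z)=(\pi_0,\pi_1,\pi_2)=\Big(x_0,\ \sum_jd_jx_j,\ \sum_jd_jF_p(x)_j\Big)\in[0,1]^3.$$
The successors of $z$ have an arbitrary sensor mode and the triples
$$\Big(a_{0,p_0}\pi_0+\pi_1+b_{0,p_0},\ \ \pi_2,\ \ 0.1\pi_2+\sum_{j\in S}u_j\Big),\qquad S\subseteq[1;N],$$
where $u_j=d_j(0.1F_p(x)_j+0.2)$.

Since $u_j\le2u_{j+1}$, induction gives $u_j\le u_N+\sum_{i>j}u_i$. Taking the terms greedily in order therefore approximates every number in $[0,\sum_ju_j]$ within $u_N\le\varepsilon/20$. So the third coordinate ranges over an $\varepsilon/20$-dense subset of the interval
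$$\Big[0.1\pi_2,\ 0.2\pi_2+0.2\sum_jd_j\Big],$$
whose endpoints are $0.2$-Lipschitz functions of $\pi_2$ alone.

Put $\eta=\varepsilon/10$. Suppose that two states have the same sensor mode and triples within $(5\eta,3\eta,2\eta)$. By the description above, each successor of either state is matched by a successor of the other with the same sensor mode and a triple within $(4\eta,2\eta,\eta)$.

Divide $[0,1]^3$ into $\lceil1/\eta\rceil^3$ equal cubes. For each sensor mode and each cube that is attained, choose one representative state. The abstraction stores a representative and a constant secrecy bit, and its initial states are the images of the initial states. It makes a transition of the network and then moves to the representative of the result. This last move adds at most $\eta$ to each coordinate of the error. Hence closeness within $(5\eta,3\eta,2\eta)$, with equal sensor modes, satisfies Definition 3. ∎

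In this example all impulse responses from the leaves are parallel, so switches in different leaves can stand in for one another. By Theorem 12, independent uniform perturbations of the poles, of any fixed small width, raise $\ln M$ from $O(L)$ to $\Theta(L^2)$ with probability at least $1-1/L$.

## 6. Illustrative Example

The ring in [1, Sec. 6] has poles $(0.05,0.1)$, coupling $0.05$, offsets $(0.1,0.15)$ and states in $(0,0.6)$. Number its subsystems by their distance to the sensor. The secret is then $x_{n-1}\le0.2$ together with $x_{n-2}\ge0.4$. After dividing the states by $0.6$, it is a ring in the sense of Definition 2, with $g=1/18$, $s=2$ and $\nu=1/9$.

In [1], a grid with $2^n$ states is used to conclude $0.5$-opacity. The ring is in fact $\delta_n$-opaque, in the original units, with
$$\delta_n=0.2\cdot18^{1-n}.$$
To see this, add $0.2$ to the initial value of $x_{n-1}$, copy the modes, and apply (6). Our results give the cost of certifying such levels through abstractions. Call an $\varepsilon$-abstraction a *$\delta$-certificate* if $\varepsilon\le\delta/2$ and it is $(\delta-2\varepsilon)$-opaque, so that [1, Cor. 10] applies.

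**Corollary 18.** For this ring, as $\delta\to0$ and uniformly over all $n$ with $2\delta_n\le\delta$, the smallest $\delta$-certificate has
$$\exp\Big((1+o(1))\frac{\ln^2(1/\delta)}{2\ln18}\Big)$$
states, and a compositional certificate attains this exponent. For $\delta=2\delta_n$, the size is $18^{(1+o(1))n^2/2}$.

*Proof.* The hypothesis gives $n\ge\ln(1/\delta)/\ln18-O(1)$. By (5), $\Lambda=\ln^2(1/\delta)/(2\ln18)+O(\ln(1/\delta))$ at any precision that is a fixed multiple of $\delta$. Every $\delta$-certificate is a $\delta/2$-abstraction, so Theorem 9 gives the lower bound.

For the upper bound, apply Proposition 5 with $\varepsilon=\delta/8$. The ring is $\delta/2$-opaque, so the abstraction is $3\delta/4$-opaque, and $3\delta/4=\delta-2\varepsilon$. ∎

The uniform grid of [1] has $\Theta(1/\delta)^n$ states at this precision. At fixed $\delta$, its growth with $n$ can therefore be removed entirely. The remaining dependence on $1/\delta$ is superpolynomial for every abstraction.

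If both poles were $0.1$, Theorem 16 would replace the number $18$ in the optimal exponent by $1/\theta\approx19.8$. The effect is much stronger near unit gain. For $a_1=a_2=0.9$ and $d=0.099$, the power $\ln\theta/\ln g$ lost by composition is about $13.4$.

## 7. Conclusion

We determined the optimal exponent of opacity-preserving abstractions for long rings of identical scalar subsystems with ordered modes and one sensor. Composition attains it exactly when the poles depend on the mode. Under arbitrary switching and independently perturbed, mode-dependent poles, composition is also optimal with high probability on grids of every dimension.

These bounds concern the number of states of abstractions in the sense of Definition 3. They do not constrain other proofs of opacity, such as the direct argument in Section 6. We have not treated unordered modes or dwell times above one on general graphs. Theorem 12 also does not settle graphs of exponential growth, where its error term can exceed $\Lambda$.
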